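\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\adfm}{\hat\alpha_{\mathrm{DFM}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Label Shift Quantification with Oracle and Minimax Guarantees via Whitened Distribution Feature Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Whitened Distribution Feature Matching}
\institute{}
\maketitle

\begin{abstract}
Label shift quantification asks for the class proportions of an unlabelled sample, given labelled examples of each class. For features bounded by $C$, Dussap, Blanchard and Ch\'erief-Abdellatif bound the error of distribution feature matching (DFM) by a parametric rate times a condition number $C/\sqrt{\dmin}$. We remove this factor from the leading term. Under the same assumptions, a single estimator satisfies a sharper form of their bound and also competes with the unbiased linear functions of the features. Conditioning then governs only the sample sizes at which this oracle rate is reached. The result holds for any number of classes and any Hilbert feature space. For balanced sources and bounded shifts, we determine the minimax rate up to logarithmic factors, jointly in the two sample sizes, the number of classes, the oracle second moment and the conditioning. Finally, we show that DFM with any fixed feature map can miss this rate by a factor of the order of the condition number.
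\end{abstract}

\section{Introduction}\label{sec:intro}

Class frequencies often change between the population on which labels were collected and the population one wants to study. Quantification is the problem of recovering the new frequencies without collecting new labels.

Formally, let $\mathcal X$ be a covariate space and $[c]=\{1,\dots,c\}$, $c\ge2$, a set of labels. Class $i$ has an unknown distribution $\P_i$ on $\mathcal X$. The label shift hypothesis states that the \emph{target} distribution is
\begin{equation}\label{LS}\tag{$\mathcal{LS}$}
\Q=\sum_{i=1}^c\alpha_i^*\P_i
\end{equation}
for an unknown $\alpha^*$ in the probability simplex $\Delta^c$. We observe a \emph{source} sample containing $n_i$ points from $\P_i$ for each $i$, and $m$ unlabelled points from $\Q$, all independent. Probabilities are conditional on the source labels, and we suppose $n_i\ge3$ and $m\ge2$. We write
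\[
n=\sum_in_i,\quad \nmin=\min_in_i,\quad \tilde\beta_i=\frac{n_i}n,\quad w_i=\frac{\alpha_i^*}{\tilde\beta_i},\quad \omega=\|w\|_\infty,
\]
and $\P=\sum_i\tilde\beta_i\P_i$. Note that $1\le\omega\le n/\nmin$.

Let $\Phi$ map $\mathcal X$ into a separable Hilbert space $\cF$, with $\|\Phi\|\le C$, and let $\Phi(\mu)$ be its mean under a distribution $\mu$. Hats denote empirical distributions. Define $A,\hat A:\R^c\to\cF$ by $Au=\sum_iu_i\Phi(\P_i)$ and $\hat Au=\sum_iu_i\Phi(\hat\P_i)$. The DFM estimator $\adfm$ of Dussap et al.\ \cite{dbc} minimises $\|\hat Aa-\Phi(\hat\Q)\|$ over $a\in\Delta^c$. Their main theorem states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\|\adfm-\alpha^*\|_2\le\frac{2C\big(2+\sqrt{2\log(2c/\delta)}\big)}{\sqrt{\dmin}}\left(\frac{\|w\|_2}{\sqrt n}+\frac1{\sqrt m}\right),
\end{equation}
where $\dmin=\min\{\|\hat Au\|^2:\|u\|_2=1,\ \sum_iu_i=0\}$. A second form has $\nmin^{-1/2}$ in place of $\|w\|_2/\sqrt n$.

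The factor $C/\sqrt{\dmin}$ can be large even when the classes are easy to tell apart. With a Gaussian kernel, for example, it is large whenever the classes are spread over many bandwidths. We ask how much of this factor is unavoidable.

\subsection{Related literature}

Inequality \eqref{eq:old} unified and improved the bounds for kernel mean matching \cite{iyer} and for black-box shift estimation \cite{lipton}. Likelihood-based and semiparametric methods \cite{garg,chow,elsa} aim at smaller variance. Their guarantees are asymptotic, or depend on the quality of an auxiliary classifier or score estimate.

Two earlier works are closest to ours. Vaz, Izbicki and Stern \cite{vaz} show that $1/n+1/m$ is the minimax order of the squared error in the binary problem when all other parameters are fixed. They also propose to choose a score in a reproducing kernel Hilbert space by minimising its empirical variance, but their risk bounds concern a score given in advance. Dussap's thesis \cite{thesis} studies a covariance-aware DFM, in which the features are multiplied by an operator, with Bernstein-type bounds.\footnote{The thesis is described from recollection. None of its results is used here.} Thus the idea of reweighting features is not new. Our concern is whether a good reweighting can be \emph{learned} in an infinite-dimensional space with many classes, and at what cost.

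The tools also have a history. Inverse covariance weighting comes from the generalised method of moments \cite{hansen,carrasco} and is used in kernel two-sample tests \cite{harchaoui,hagrass}. Estimating the test directions on a separate fold is the principle of split-sample instrumental variables \cite{angrist,kiv}. Minimising a norm under moment constraints follows the Dantzig selector \cite{dantzig}.

Finally, likelihood-free hypothesis testing \cite{gp,gjps} is a testing counterpart of binary quantification. Its known trade-off between $n$ and $m$ on finite alphabets has the same form as a special case of our minimax rate. As in that literature, our lower bound combines random signs \cite{paninski} with uninformative heavy points \cite{valiant,dk}.

\subsection{Contributions of the paper}

\begin{enumerate}
\item Section \ref{sec:method} defines \emph{whitened DFM}, whose only inputs besides the data are $\Phi$, $C$ and $\delta$.
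\item Theorem \ref{th:main} shows that it always satisfies a sharper form of \eqref{eq:old}. It also satisfies two oracle inequalities whose leading terms contain no condition number.
\item Theorem \ref{th:minimax} gives matching minimax bounds, up to logarithms, for all $c$, $n$ and $m$. The lower bound applies to the Gaussian kernel.
\item Proposition \ref{prop:fixed} shows that no fixed choice of features lets DFM attain this rate.
\end{enumerate}

Throughout, $K$ denotes a universal constant whose value may change. For operators, $\|\cdot\|$ and $\|\cdot\|_{\mathrm{HS}}$ are the operator and Hilbert--Schmidt norms, and $\Sigma+\lambda$ means $\Sigma+\lambda I$.

\section{Whitened Distribution Feature Matching}\label{sec:method}

Let $\Sigma_\P=\E_\P[\Phi\otimes\Phi]$ and $\Sigma_\Q=\E_\Q[\Phi\otimes\Phi]$. From class $i$ take three disjoint folds, numbered $0,1,2$, each of size $n_i'=\lfloor n_i/3\rfloor\ge n_i/5$. Let $\hat\Sigma_\P$ be the $\tilde\beta$-weighted sum of the class averages of $\Phi\otimes\Phi$ on fold $0$. Let $\hat A_1,\hat A_2$ be the analogues of $\hat A$ on folds $1$ and $2$. From the target take two disjoint halves of size $\lfloor m/2\rfloor\ge m/3$, and let $\hat\Sigma_\Q$ be the average of $\Phi\otimes\Phi$ on the first.

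For $\delta\in(0,1)$, set $J=\lceil\log_2n\rceil$ and
\begin{gather*}
\ell=\log\frac{n+m}\delta,\qquad t=\log\frac{10}\delta,\qquad t'=\log\frac{12J}\delta,\qquad \epsilon(x)=\sqrt{\frac xn+\frac1m},\\
\lambda_\P=\frac{250C^2\ell}n,\qquad \lambda_\Q=\frac{250C^2\ell}m,\qquad \lambda_0=\frac{1200C^2\ell^2\nmin}n,
\end{gather*}
together with $\lambda_j=2^j\lambda_\P$ for $j\in[J]$. We have $1\le t\le t'\le3\ell$.

\subsection{Learning the features}

We learn operators $T_0,\dots,T_J$, each of rank at most $c$. The first one inverts the class means with a small second moment. For $T:\cF\to\R^c$ let
\[
N(T)=\|T(\hat\Sigma_\Q+\lambda_\Q)^{1/2}\|_{\mathrm{HS}}+\sqrt t\,\|T(\hat\Sigma_\Q+\lambda_\Q)^{1/2}\|,
\]
and take
\begin{equation}\label{P0}\tag{$\mathcal P_0$}
T_0\in\arg\min\Big\{N(T):\ T\hat A_1=I,\ \ \|T(\hat\Sigma_\P+\lambda_0)T^*\|\le\frac{\nmin^2}{480\,n}\Big\}.
\end{equation}
If this problem is infeasible, put $T_0=0$.

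The other operators serve when labels are too scarce for this inversion. For $j\in[J]$, let $W_j=(\hat\Sigma_\P+\lambda_j)^{-1/2}$, let $\Pi_j$ be the orthogonal projection onto the range of $W_j\hat A_1$, and put $T_j=\Pi_jW_j$.

\subsection{Matching the features}

Whitening can create large feature values, so we estimate their target means robustly. Let $\hat q_j$ be the Lugosi--Mendelson estimate of $T_j\Phi(\Q)$ on the second target half (Lemma \ref{lem:lm}), at level $e^{-t}$ for $j=0$ and $e^{-t'}$ for $j\ge1$. Put $r_0(x)=1+N(T_0)$ and $r_j(x)=\sqrt{x(c+t')}$ for $j\ge1$.

For $x\ge1$, let $\cC(x)$ be the set of $a\in\Delta^c$ such that
\begin{align*}
a_i&\le x\tilde\beta_i&&(i\in[c]),\\
\|\hat Aa-\Phi(\hat\Q)\|&\le C\big(1+\sqrt{2\log(2/\delta)}\big)\,\epsilon(x),\\
\|T_j\hat A_2a-\hat q_j\|&\le K_1\,r_j(x)\,\epsilon(x)&&(0\le j\le J).
\end{align*}
Here $K_1$ is a universal constant, fixed in Appendix \ref{app:main}. The sets $\cC(x)$ increase with $x$ and are nonempty for large $x$. By compactness we may define \emph{whitened DFM} by
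\begin{equation}\label{P}\tag{$\mathcal P$}
\hat\omega=\min\{x\ge1:\cC(x)\ne\emptyset\},\qquad \hat\alpha\in\cC(\hat\omega).
\end{equation}

\section{Theoretical guarantees}\label{sec:theory}

The proofs are given in Appendix \ref{app:proofs}. We keep the two assumptions of \cite{dbc}:
\begin{gather}
\Phi(\P_1),\dots,\Phi(\P_c)\text{ are linearly independent},\label{A1}\tag{$\mathcal A_1$}\\
\|\Phi(x)\|\le C\text{ for all }x\in\mathcal X.\label{A2}\tag{$\mathcal A_2$}
\end{gather}

\begin{definition}
A \emph{decoder} is a bounded linear map $F:\cF\to\R^c$ with $FA=I$. We associate with it
\[
B_F=C\|F\|,\quad \sigma_F^2=\E_\Q\|F\Phi(X)\|_2^2,\quad v_{\P,F}=\|F\Sigma_\P F^*\|,\quad v_{\Q,F}=\|F\Sigma_\Q F^*\|.
\]
\end{definition}

Decoders exist by \eqref{A1}, but they depend on the unknown $\P_i$. An oracle holding $F$ could use the unbiased estimator $F\Phi(\hat\Q)$, whose mean squared error is $(\sigma_F^2-\|\alpha^*\|_2^2)/m$. Always $1\le\sigma_F\le B_F$ and $v_{\Q,F}\le\sigma_F^2$. The smallest value of $B_F$ is the population counterpart of the condition number in \eqref{eq:old}; see Appendix \ref{app:dec}.

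\begin{theorem}\label{th:main}
Assume \eqref{LS}, \eqref{A1} and \eqref{A2}. With probability at least $1-\delta$, the solution of \eqref{P} satisfies all of the following.

\smallskip\noindent\textup{(i)} In all cases,
\begin{equation}\label{eq:i}
\|\hat\alpha-\alpha^*\|_2\le\frac{2C\big(1+\sqrt{2\log(2/\delta)}\big)}{\sqrt{\dmin}}\sqrt{\frac\omega n+\frac1m}.
\end{equation}
\textup{(ii)} For every decoder $F$ such that
\begin{equation}\label{eq:burn}
\nmin\ge K\Big(B_F^2\ell^2+\frac n{\nmin}\,v_{\P,F}\Big),
\end{equation}
we have
\begin{equation}\label{eq:ii}
\|\hat\alpha-\alpha^*\|_2\le K\left(\sigma_F+\sqrt{t\,v_{\Q,F}}+B_F\sqrt{\frac{(c+t)\ell}m}\right)\sqrt{\frac\omega n+\frac1m}.
\end{equation}
\textup{(iii)} For every decoder $F$, with no condition on the sample sizes,
\begin{equation}\label{eq:iii}
\|\hat\alpha-\alpha^*\|_2^2\le K\omega(c+t')\Big(v_{\P,F}+\frac{B_F^2\ell}n\Big)\Big(1+\frac{B_F^2\ell^2}{\nmin}\Big)\Big(\frac\omega n+\frac1m\Big).
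\end{equation}
\end{theorem}

\subsection{Comparison to related literature}

Since $\sqrt\omega\le\omega\le\|w\|_2$ and $\omega/n\le1/\nmin$, inequality \eqref{eq:i} implies both forms of \eqref{eq:old}, constants included. It removes the $\log c$, and it gains a further factor $\sqrt c$ on the source term when $\alpha^*=\tilde\beta$. This part is elementary, and it also holds for DFM itself.

\begin{proposition}\label{prop:dfm}
Under \eqref{LS} and \eqref{A2}, with probability at least $1-\delta$,
\[
\|\adfm-\alpha^*\|_2\le\frac{C\big(1+\sqrt{2\log(1/\delta)}\big)}{\sqrt{\dmin}}\Big(\sum_i\frac{(\alpha_i^*)^2}{n_i}+\frac1m\Big)^{1/2}.
\]
\end{proposition}

The main gain lies in parts (ii) and (iii). Take balanced source classes and a fixed $\delta$, and put $\kappa=c\,v_{\P,F}$. Once
\[
n/c\ge K(B_F^2\ell^2+\kappa)\qquad\text{and}\qquad m\ge cB_F^2\ell/\sigma_F^2,
\]
part (ii) gives an error of order $\sigma_F\sqrt{\omega/n+1/m}$. The condition number has been replaced by the root second moment of a decoder that the estimator does not know. No dimension, spectral decay or density bound enters. The requirement of about $B_F^2$ labels per class has a counterpart in \eqref{eq:old}, which exceeds one unless $n/c\ge C^2/\dmin$.

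Part (iii) remains informative below that threshold. If $c$ and $\kappa$ are fixed and $n=m$, it gives consistency for $n\gg B_F^{4/3}$ up to logarithms, rather than for $n\gg B_F^2$.

Variance-sensitive bounds for a given score or reweighting \cite{vaz,thesis} yield the order $\sigma_F$ when a good decoder is supplied. Theorem \ref{th:main} obtains that order from the data, simultaneously over all decoders satisfying \eqref{eq:burn}. We use uncentred second moments, so a bound based on within-class covariances can still be smaller when a nearly noiseless score is known in advance.

\subsection{Minimax optimality}\label{sub:minimax}

In this subsection $n_i=n/c$ for all $i$. Let $\cM(\kappa,B)$ be the set of instances $(\P_1,\dots,\P_c,\alpha^*)$ with $\frac12\le w_i\le2$ for all $i$ that admit a decoder with $c\,v_{\P,F}\le\kappa$ and $B_F\le B$. Such a decoder has $\sigma_F^2\le2\kappa$. For $L\ge1$ define
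\[
\psi_L^2=\min\left\{\frac1c,\ \Big(\kappa+\frac{cB^2L}{n+m}\Big)\Big(1+\frac{cB^2L^2}n\Big)\Big(\frac1n+\frac1m\Big)\right\}.
\]
The lower bounds require a rich feature map:
\begin{equation}\label{A3}\tag{$\mathcal A_3$}
\forall k\ \ \exists\,x_1,\dots,x_k\in\mathcal X:\quad \big(\langle\Phi(x_a),\Phi(x_b)\rangle\big)_{a,b\le k}\succeq\tfrac12C^2I.
\end{equation}
The Gaussian and Laplace kernels on $\R^d$ satisfy this with $C=1$, as one sees by taking distant points.

\begin{theorem}\label{th:minimax}
Assume \eqref{LS} and \eqref{A2}, and let $128\le\kappa\le B^2$.

\smallskip\noindent\textup{(i)} Put $\ell=\log(10(n+m))$. There is an estimator, depending on $\kappa$ and $B$, whose $\ell_2$ error is at most $K\psi_\ell$ with probability at least $9/10$ on every instance of $\cM(\kappa,B)$.

\smallskip\noindent\textup{(ii)} Under \eqref{A3}, every estimator has $\ell_2$ error at least $\psi_1/K$ with probability at least $1/3$ on some instance of $\cM(\kappa,B)$.
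\end{theorem}

The two bounds agree up to constants when $n\ge cB^2\ell^2$, and up to logarithms always. Whitened DFM attains the rate up to logarithms, without knowing $\kappa$ or $B$, whenever $m\le n$ or $cB^2\le\kappa n$. This follows from \eqref{eq:iii} and the bound $|\hat\alpha_i-\alpha_i^*|\le\omega\tilde\beta_i$ established in its proof.

The lower bound also explains the form of Theorem \ref{th:main}. The case $\kappa=B^2$ shows that the condition number cannot be removed from a bound that depends on conditioning alone. The case $\kappa\ll n/c\ll B^2$, with $m$ large, shows that the term $B_F^2$ in \eqref{eq:burn} is needed. For two classes on $k$ letters at total variation distance $\gamma$, take $\kappa\asymp\gamma^{-2}$ and $B^2\asymp k\gamma^{-2}$. The condition $\psi_1\ll1$ then has the form of the testing trade-off in \cite{gp}.

A better analysis of DFM could not give these rates, whatever fixed features it uses.

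\begin{proposition}\label{prop:fixed}
Assume \eqref{A2} and \eqref{A3}, and let $c=2$ and $k\ge4$. For every feature map $\Psi$ from $\mathcal X$ into a Hilbert space, there is an instance of $\cM(2,\sqrt{10(k+1)})$ with the following property. Either $\Psi(\P_1)=\Psi(\P_2)$, or DFM based on $\Psi$ is such that $\sqrt m\,(\hat\alpha_{\mathrm{DFM},1}-\alpha_1^*)$ converges, as $n=m\to\infty$, to a centred normal law with variance at least $k/324$.
\end{proposition}

This covers $\Psi=\Phi$ and $\Psi=M\Phi$ for every deterministic operator $M$. On the same class, \eqref{eq:ii} bounds the error of whitened DFM by $K\sqrt{t/m}$ as soon as $n=m\ge Kk\ell^2$. The gap is of order $\sqrt k$, which is the order of $B$.

\section{Algorithm}

Composing $T$ with the projection onto the span of the observed features preserves the constraints of \eqref{P0} and does not increase $N(T)$. Hence \eqref{P0} is a finite-dimensional semidefinite programme. Its objective is coercive, so the minimum is attained whenever the problem is feasible. The operators $T_1,\dots,T_J$ require only linear algebra on the kernel matrix.

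The right-hand sides in the definition of $\cC(x)$ are concave in $x$, so \eqref{P} is a convex problem in the $c+1$ variables $(a,x)$. The estimates $\hat q_j$ may be replaced by the polynomial-time estimates of \cite{hopkins}, which have the same guarantee up to constants. We have not optimised the numerical constants, and we report no experiments.

\section{Conclusion}

The conditioning of a feature map determines how many observations are needed to learn a good decoder, but it need not multiply the final error. Whitened DFM achieves this while retaining the guarantee of DFM.

Some questions remain open. The minimax bounds differ by logarithms when labels are scarce, and they concern balanced sources with bounded weights. We have not shown that the second term of \eqref{eq:burn} is necessary, and we have not treated contaminated targets.

\appendix

\section{Proofs}\label{app:proofs}

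\subsection{Concentration tools}

The four lemmas of this subsection are standard.

\begin{lemma}\label{lem:hoeff}
Let $Y_k$ be independent vectors in a Hilbert space with $\|Y_k\|\le b_k$. With probability at least $1-e^{-z}$,
$\|\sum_k(Y_k-\E Y_k)\|\le(1+\sqrt{2z})(\sum_kb_k^2)^{1/2}$.
\end{lemma}

\begin{proof}
The norm has second moment at most $\sum_kb_k^2$ and bounded differences $2b_k$. Apply McDiarmid's inequality.\qed
\end{proof}

\begin{lemma}[Klein and Rio \cite{kleinrio}, Theorem 1.1]\label{lem:kr}
Let $X_k$ be independent and let $Z=\sup_f\sum_kf_k(X_k)$, where $f=(f_k)$ ranges over a countable class with $\E f_k(X_k)=0$, $|f_k|\le b$ and $\sum_k\E f_k(X_k)^2\le V$. With probability at least $1-e^{-z}$,
$Z\le2\E Z+K(\sqrt{Vz}+bz)$.
\end{lemma}

\begin{lemma}[Lugosi and Mendelson \cite{lm}, Theorem 1]\label{lem:lm}
Given $z\ge1$ and $M$ independent copies of a vector $Y$ in a Euclidean space, there is an estimator $\hat q$, not depending on the law of $Y$, such that with probability at least $1-e^{-z}$,
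\[
\|\hat q-\E Y\|\le K\sqrt{(\tr\Gamma+z\|\Gamma\|)/M},\qquad \Gamma=\E[Y\otimes Y].
\]
\end{lemma}

When $M$ is smaller than a constant multiple of $z$, one may take $\hat q=0$, because $\|\E Y\|^2\le\|\Gamma\|$.

\begin{lemma}\label{lem:rank}
Let $Y_1,\dots,Y_M$ be independent vectors in a separable Hilbert space, with $\|Y_k\|^2\le b\le1/10$ and $\sum_k\E[Y_k\otimes Y_k]\preceq I$. With probability at least $1-8(M+1)e^{-1/(10b)}$,
\[
\Big\|\sum_k\big(Y_k\otimes Y_k-\E[Y_k\otimes Y_k]\big)\Big\|\le\frac12.
\]
\end{lemma}

\begin{proof}
Theorem 7.7.1 of \cite{tropp}, applied to both tails, states the following. Let $X_k$ be independent centred symmetric matrices with $\|X_k\|\le b$ and $\sum_k\E X_k^2\preceq V$. Then for $x\ge\|V\|^{1/2}+b/3$,
\[
\Pr\Big(\Big\|\sum_kX_k\Big\|\ge x\Big)\le8\,\frac{\tr V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+bx/3}\Big).
\]
For our summands, $\sum_k\E X_k^2\preceq b\sum_k\E[Y_k\otimes Y_k]$, which has norm at most $b$ and trace at most $Mb^2$. Raise its top eigenvalue to $b$ to obtain $V$, and take $x=1/2$. In infinite dimension, apply this to increasing finite-dimensional projections and pass to the limit.\qed
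\end{proof}

\subsection{The source noise}

Write $E_h=\hat A_h-A$ for $h\in\{1,2\}$, and $S_i=\E_{\P_i}[\Phi\otimes\Phi]$. The columns $E_he_i$ are independent and centred, with covariance at most $5S_i/n_i$.

\begin{lemma}\label{lem:box}
Fix $h$, $z\ge1$ and a bounded operator $T$ from $\cF$ to a separable Hilbert space. Put $\Gamma_\P=T\Sigma_\P T^*$, $\Gamma_\Q=T\Sigma_\Q T^*$ and
$Z=\sup\{\|TE_hu\|:|u_i|\le\tilde\beta_i\ \forall i\}$. Then
\begin{equation}\label{eq:EZ}
\E Z\le K\sqrt{(\tr\Gamma_\P+c\|\Gamma_\P\|)/n}.
\end{equation}
Moreover, each of the following holds with probability at least $1-e^{-z}$:
\begin{align}
Z&\le K\sqrt{(\tr\Gamma_\P+(c+z)\|\Gamma_\P\|)/n}+KC\|T\|z/n,\label{eq:Z}\\
\|TE_h\alpha^*\|&\le K\sqrt{\omega(\tr\Gamma_\Q+z\|\Gamma_\Q\|)/n}+K\omega C\|T\|z/n.\label{eq:point}
\end{align}
\end{lemma}

\begin{proof}
Let $\zeta_i=\tilde\beta_iTE_he_i$. Then $\sum_i\E[\zeta_i\otimes\zeta_i]\preceq5\Gamma_\P/n$ and
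$Z=\sup_{\|y\|\le1}\sum_i|\langle y,\zeta_i\rangle|$. For each such $y$, Cauchy--Schwarz gives
\[
\sum_i\E|\langle y,\zeta_i\rangle|\le\sqrt{5c\|\Gamma_\P\|/n}.
\]
With independent uniform signs $\varepsilon_i$, symmetrisation and the contraction principle \cite[Theorem 4.12]{lt} give
\[
\E\sup_{\|y\|\le1}\sum_i\big(|\langle y,\zeta_i\rangle|-\E|\langle y,\zeta_i\rangle|\big)\le4\,\E\Big\|\sum_i\varepsilon_i\zeta_i\Big\|\le4\sqrt{5\tr\Gamma_\P/n}.
\]
This proves \eqref{eq:EZ}.

Next view $Z=\sup_{u,y}\langle y,TE_hu\rangle$ as a supremum of sums over the points of fold $h$, with $(u,y)$ in a countable dense set. Each summand is at most $10C\|T\|/n$ in absolute value, and the total variance is at most $5\|\Gamma_\P\|/n$. Lemma \ref{lem:kr} gives \eqref{eq:Z}.

Finally, $(\alpha_i^*)^2/n_i\le\omega\alpha_i^*/n$, so $TE_h\alpha^*$ has covariance at most $5\omega\Gamma_\Q/n$. Its summands have norm at most $10\omega C\|T\|/n$. Lemma \ref{lem:kr} gives \eqref{eq:point}.\qed
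\end{proof}

\begin{lemma}\label{lem:op}
Fix $h$ and $\lambda>0$. With probability at least $1-(9c+8)e^{-6\ell}$, for all $u\in\R^c$,
\begin{equation}\label{eq:op}
\|(\Sigma_\P+\lambda)^{-1/2}E_hu\|^2\le\frac32\sum_ig_iu_i^2,\qquad g_i=\frac{6000C^2\ell^2}{\lambda n_i}+\frac{5n}{n_i^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta_i=(\Sigma_\P+\lambda)^{-1/2}E_he_i$. By Lemma \ref{lem:hoeff} and $(1+\sqrt{12\ell})^2\le20\ell$, the event
$G_i=\{\|\zeta_i\|^2\le100C^2\ell/(\lambda n_i)\}$ has probability at least $1-e^{-6\ell}$. The independent vectors $Y_i=g_i^{-1/2}\zeta_i\mathbf 1_{G_i}$ satisfy $\|Y_i\|^2\le1/(60\ell)$ and
\[
\sum_i\E[Y_i\otimes Y_i]\preceq(\Sigma_\P+\lambda)^{-1/2}\Big(\sum_i\frac{n_i^2}{5n}\,\frac{5S_i}{n_i}\Big)(\Sigma_\P+\lambda)^{-1/2}\preceq I.
\]
By Lemma \ref{lem:rank}, $\|\sum_iY_i\otimes Y_i\|\le3/2$ except with probability $8(c+1)e^{-6\ell}$. On $\bigcap_iG_i$, this is \eqref{eq:op}.\qed
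\end{proof}

\subsection{Recovery from noisy test directions}

The next lemma is deterministic. It does not require $W\hat A_1$ to be close to $WA$. It suffices that the noise be small along the range of $WA$, even when its norm is much larger than the signal.

\begin{lemma}\label{lem:core}
Let $\lambda>0$, and suppose that \eqref{eq:op} holds for this $\lambda$ and $h=1$. Let $W$ be a positive self-adjoint operator with
\begin{equation}\label{eq:W}
\tfrac14(\Sigma_\P+\lambda)\preceq W^{-2}\preceq3(\Sigma_\P+\lambda),
\end{equation}
and let $\Pi,\Pi^\circ$ be the orthogonal projections onto the ranges of $W\hat A_1$ and $WA$. Suppose that some decoder has $B_F\le B$ and $v_{\P,F}\le\lambda B^2/C^2$. If $u\in\R^c$ and $x,\eta>0$ satisfy
\[
|u_i|\le x\tilde\beta_i\ \ \forall i,\qquad \max\big\{x\sqrt{c/n},\ \|\Pi WAu\|,\ \|\Pi^\circ WE_1u\|\big\}\le\eta,
\]
then
\[
\|u\|_2\le K\eta\,\frac{B\sqrt\lambda}C\Big(1+\frac{B\ell}{\sqrt{\nmin}}\Big).
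\]
\end{lemma}

\begin{proof}
Put $y=WAu$ and $e=WE_1u$. Then $y+e$ lies in the range of $\Pi$, and $y$ lies in the range of $\Pi^\circ$. Therefore
\begin{equation}\label{eq:key}
\|y\|^2=\langle\Pi y,y+e\rangle-\langle y,\Pi^\circ e\rangle\le2\eta\|y\|+\eta\|e\|.
\end{equation}
We have $u=FW^{-1}y$ and $\|FW^{-1}\|^2\le3(v_{\P,F}+\lambda\|F\|^2)$, so
\begin{equation}\label{eq:uy}
\|u\|_2\le\sqrt{6\lambda}\,(B/C)\,\|y\|.
\end{equation}
Since $\sum_iu_i^2n/n_i^2\le cx^2/n\le\eta^2$, inequalities \eqref{eq:op}, \eqref{eq:W} and \eqref{eq:uy} give
\[
\|e\|\le K\Big(\frac{C\ell\|u\|_2}{\sqrt{\lambda\nmin}}+\eta\Big)\le K\Big(\frac{B\ell}{\sqrt{\nmin}}\|y\|+\eta\Big).
\]
Inserting this in \eqref{eq:key} and solving the quadratic inequality yields $\|y\|\le K\eta(1+B\ell/\sqrt{\nmin})$. Conclude with \eqref{eq:uy}.\qed
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

Write $\epsilon=\epsilon(\omega)$.

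\paragraph{Step 1: a good event.}
The vector $\hat A\alpha^*-\Phi(\hat\Q)$ is centred, and $\sum_i(\alpha_i^*)^2/n_i\le\omega/n$. By Lemma \ref{lem:hoeff}, except with probability $\delta/2$,
\begin{equation}\label{eq:plain}
\|\hat A\alpha^*-\Phi(\hat\Q)\|\le C\big(1+\sqrt{2\log(2/\delta)}\big)\epsilon.
\end{equation}

Apply Lemma \ref{lem:rank} with $b=1/(50\ell)$ to the vectors $(\tilde\beta_i/n_i')^{1/2}(\Sigma_\P+\lambda_\P)^{-1/2}\Phi(x)$ of fold $0$, and likewise to the first target half. Except with probability $16(n+m+1)e^{-5\ell}\le\delta/100$, for both $\mu\in\{\P,\Q\}$ we have
\begin{equation}\label{eq:cov}
\tfrac12(\Sigma_\mu+\lambda)\preceq\hat\Sigma_\mu+\lambda\preceq\tfrac32(\Sigma_\mu+\lambda)
\end{equation}
at $\lambda=\lambda_\mu$, and hence for all $\lambda\ge\lambda_\mu$. By Lemma \ref{lem:op}, inequality \eqref{eq:op} holds for $h=1,2$ and $\lambda=\lambda_0,\dots,\lambda_J$, except with probability $2(J+1)(9c+8)e^{-6\ell}\le\delta/100$.

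Condition on fold $0$ and the first target half, and suppose that \eqref{eq:cov} holds. For $j\in[J]$, let $\Pi_j^\circ$ be the projection onto the range of $W_jA$. Both $T=T_j$ and $T=\Pi_j^\circ W_j$ have rank at most $c$ and satisfy
\[
\|T\Sigma_\P T^*\|\le2,\qquad \|T\Sigma_\Q T^*\|\le2\omega,\qquad C\|T\|t'/n\le t'/\sqrt{n\ell}\le\sqrt{3t'/n}.
\]
Here we used $\Sigma_\Q\preceq\omega\Sigma_\P$. The operator $\Pi_j^\circ W_j$ does not depend on fold $1$. The operator $T_j$ depends neither on fold $2$ nor on the second target half. We may thus apply \eqref{eq:Z} and Lemma \ref{lem:lm} conditionally. Except with probability $3Je^{-t'}=\delta/4$, for all $j\in[J]$ and all $u$ with $|u_i|\le\omega\tilde\beta_i$,
\begin{equation}\label{eq:blocks}
\|\Pi_j^\circ W_jE_1u\|+\|T_jE_2u\|+\|\hat q_j-T_jA\alpha^*\|\le Kr_j(\omega)\epsilon.
\end{equation}

The operator $T_0$ is also independent of fold $2$ and of the second target half. By \eqref{eq:cov}, $\Gamma=T_0\Sigma_\Q T_0^*$ satisfies $\tr\Gamma+t\|\Gamma\|\le2N(T_0)^2$. The norm constraint in \eqref{P0} gives $C\|T_0\|\le\sqrt{\nmin}/\ell$. Since $\omega\nmin\le n$, it follows that $\omega C\|T_0\|t/n\le3\sqrt{\omega/n}$. By \eqref{eq:point} and Lemma \ref{lem:lm}, except with probability $2e^{-t}=\delta/5$,
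\begin{equation}\label{eq:block0}
\|T_0E_2\alpha^*\|+\|\hat q_0-T_0A\alpha^*\|\le Kr_0(\omega)\epsilon.
\end{equation}

The failure probabilities sum to less than $\delta$. We work from now on in the remaining event, whose definition involves no decoder.

\paragraph{Step 2: feasibility, and part (i).}
Let $K_1$ be the larger of the constants in \eqref{eq:blocks} and \eqref{eq:block0}. These two inequalities and \eqref{eq:plain} show that $\alpha^*\in\cC(\omega)$. Hence $\hat\omega\le\omega$ and $\hat\alpha\in\cC(\omega)$. The difference $u=\hat\alpha-\alpha^*$ therefore satisfies $|u_i|\le\omega\tilde\beta_i$ and, for $0\le j\le J$,
\begin{equation}\label{eq:diff}
\|\hat Au\|\le2C\big(1+\sqrt{2\log(2/\delta)}\big)\epsilon,\qquad \|T_j\hat A_2u\|\le2K_1r_j(\omega)\epsilon.
\end{equation}
As $\sum_iu_i=0$, the first inequality gives \eqref{eq:i}.

\paragraph{Step 3: part (ii).}
At $\lambda=\lambda_0$ we have $g_i\le10n/\nmin^2$. Thus \eqref{eq:op} and \eqref{eq:cov} give
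\[
\|(\hat\Sigma_\P+\lambda_0)^{-1/2}E_h\|^2\le30\,n/\nmin^2.
\]
Consequently, every $T$ obeying the norm constraint of \eqref{P0} satisfies
\begin{equation}\label{eq:quarter}
\|TE_h\|\le1/4\qquad(h=1,2).
\end{equation}

Let $F$ satisfy \eqref{eq:burn} with a sufficiently large constant. Then
\[
\|F(\hat\Sigma_\P+\lambda_0)F^*\|\le\frac32\Big(v_{\P,F}+1200B_F^2\ell^2\frac{\nmin}n\Big)\le\frac{\nmin^2}{960\,n}.
\]
By \eqref{eq:quarter}, the matrix $F\hat A_1=I+FE_1$ has an inverse of norm at most $4/3$. Since $(4/3)^2\le2$, the operator $(F\hat A_1)^{-1}F$ is feasible for \eqref{P0}. Using \eqref{eq:cov} and $\|F\|_{\mathrm{HS}}^2\le c\|F\|^2$, we obtain
\[
N(T_0)\le\tfrac43N(F)\le K\Big(\sigma_F+\sqrt{t\,v_{\Q,F}}+B_F\sqrt{(c+t)\ell/m}\Big).
\]
Moreover $T_0\hat A_2=I+T_0(E_2-E_1)$, and the last term has norm at most $1/2$ by \eqref{eq:quarter}. With \eqref{eq:diff}, this gives
\[
\|u\|_2\le2\|T_0\hat A_2u\|\le4K_1(1+N(T_0))\epsilon.
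\]
Since $\sigma_F\ge1$, inequality \eqref{eq:ii} follows.

\paragraph{Step 4: part (iii).}
Let $F$ be any decoder. We have $v_{\P,F}/\|F\|^2\le C^2\le\lambda_J$, so there is a smallest $j\in[J]$ with $\lambda_j\|F\|^2\ge v_{\P,F}$. For this index,
\[
\lambda_j\|F\|^2\le2v_{\P,F}+500B_F^2\ell/n.
\]
By \eqref{eq:blocks} and \eqref{eq:diff},
\[
\|\Pi_jW_jAu\|\le\|T_j\hat A_2u\|+\|T_jE_2u\|\le Kr_j(\omega)\epsilon.
\]
The same upper bound holds for $\|\Pi_j^\circ W_jE_1u\|$ and for $\omega\sqrt{c/n}$. Lemma \ref{lem:core}, with $W=W_j$, $B=B_F$, $x=\omega$ and $\eta=Kr_j(\omega)\epsilon$, gives \eqref{eq:iii}.\qed

\subsection{Proof of Theorem \ref{th:minimax}: upper bound}

The uniform vector has squared error at most $1/c$ on $\cM(\kappa,B)$. It remains to attain the second term in $\psi_\ell^2$.

Use the folds of Section \ref{sec:method} with $\delta=1/10$. Let $\mu=\P$ if $n\ge m$, and $\mu=\Q$ otherwise. Put
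\[
\lambda=\lambda_\mu+\frac{C^2\kappa}{cB^2},\qquad W=(\hat\Sigma_\mu+\lambda)^{-1/2},\qquad T=\Pi W,
\]
with $\Pi,\Pi^\circ$ as in Lemma \ref{lem:core}. Let $\bar q$ be the average of $T\Phi$ on the second target half. The estimator minimises $\|T\hat A_2a-\bar q\|$ over $a\in\Delta^c$ with $\|a\|_\infty\le2/c$. Denote its error vector by $u$, so that $\|u\|_\infty\le2/c$.

Except with probability $1/100$, both \eqref{eq:cov} and \eqref{eq:op} hold, the latter for this $\lambda$ and $h=1$. Since $\frac12\Sigma_\P\preceq\Sigma_\Q\preceq2\Sigma_\P$, inequality \eqref{eq:cov} implies \eqref{eq:W}. Define
\[
Z_1=\sup_{\|y\|_\infty\le2/c}\|\Pi^\circ WE_1y\|,\quad Z_2=\sup_{\|y\|_\infty\le2/c}\|TE_2y\|,\quad Z_3=\|\bar q-TA\alpha^*\|.
\]
Given a $W$ satisfying \eqref{eq:W}, we have $W\Sigma_\P W\preceq4I$ and $W\Sigma_\Q W\preceq8I$. Each $Z_r$ then has conditional expectation at most $K\sqrt{c(1/n+1/m)}$. This follows from \eqref{eq:EZ} for $Z_1,Z_2$ and from a variance computation for $Z_3$. By Markov's inequality, their sum obeys the same bound, with a larger constant, except with probability $1/20$.

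By optimality, $\|T\hat A_2u\|\le2(Z_2+Z_3)$, and so $\|TAu\|\le3Z_2+2Z_3$. Lemma \ref{lem:core} with $x=2$ yields
\[
\|u\|_2^2\le Kc\Big(\frac1n+\frac1m\Big)\Big(\frac\kappa c+\frac{B^2\ell}{\max(n,m)}\Big)\Big(1+\frac{cB^2\ell^2}n\Big),
\]
as required.\qed

\subsection{Proof of Theorem \ref{th:minimax}: lower bound}

\paragraph{Step 1: a prior.}
Put $\gamma=\sqrt{8/\kappa}\le1/4$, $k=\lfloor B^2/\kappa\rfloor\ge1$, and
\[
\nu_1=\nu_2=\frac{40n}c,\quad \nu_3=\frac{80m}c,\quad \nu=\nu_1+\nu_2+\nu_3,\quad \nu_*=\min(\nu_1,\nu_3).
\]
Let $\tau\in(0,1/4]$, to be chosen later. For $s=\pm1$ define
\[
\theta^s=\begin{cases}(1,\,-1,\,s\tau)&\text{if }\nu_3\le\nu_1,\\(1-s\tau,\,-1-s\tau,\,0)&\text{otherwise.}\end{cases}
\]
In both cases $|\theta^s_r|\le5/4$, $\theta_1^s-\theta_2^s=2$, and
\begin{equation}\label{eq:mix}
(1+s\tau)\theta_1^s+(1-s\tau)\theta_2^s=2\theta_3^s.
\end{equation}

Group the classes into $\lfloor c/2\rfloor$ blocks of two. Each block receives its own $k$ pairs of points $(x_+,x_-)$. If $c$ is odd, the remaining class is a Dirac mass at one further point. Choose all these points together as in \eqref{A3}.

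Independently for each block, draw a uniform sign $s$. Each pair independently receives a uniform sign $\eta$ and is declared \emph{heavy} with probability $p$, where $p=\nu/(1000k)$ if $k>\nu$ and $p=0$ otherwise. The two classes $r=1,2$ of the block receive the measures
\[
\mu_r(x_\pm)=\begin{cases}1/(2\nu)&\text{on a heavy pair},\\(1\pm\gamma\eta\theta_r^s)/(2k)&\text{on any other pair.}\end{cases}
\]
If $D$ pairs are heavy, both measures have total mass $Z=1-D/k+D/\nu$. We condition every block on $D\le\nu/10$. This event is independent of $s$, and it has probability at least $0.99$ by Markov's inequality. On it, $1\le Z\le1.1$ and $1-D/k\ge0.9$.

Give the two classes of the block the weights $\pi=1+s\tau$ and $\pi=1-s\tau$. A remaining class has $\pi=Z=1$. The instance is
\[
\P_i=\mu_i/Z_i,\qquad \alpha_i^*=\pi_iZ_i/S,\qquad S=\sum_j\pi_jZ_j\in[c,1.1c].
\]
In particular $c\alpha_i^*\in[1/2,2]$.

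\paragraph{Step 2: the instance belongs to $\cM(\kappa,B)$.}
In a block, let $g=0$ on heavy pairs and $g(x_\pm)=\pm\eta$ on the others. Then $\E_{\P_r}g=\gamma\rho\theta_r^s$, where $\rho=(1-D/k)/Z\ge0.8$. The functions
\[
f_1=\frac12\Big(\frac g{\gamma\rho}-\theta_2^s\Big),\qquad f_2=\frac12\Big(\theta_1^s-\frac g{\gamma\rho}\Big),
\]
extended by zero outside the block, are bounded by $1/\gamma$. For a remaining class, use the indicator of its point. The resulting $c$ functions satisfy $\E_{\P_j}f_i=\mathbf 1\{i=j\}$.

For a unit vector $y\in\R^c$ let $f_y=\sum_iy_if_i$. On the block of classes $i,j$ we have $f_y^2\le2(y_i^2+y_j^2)/\gamma^2$. A block has $\P$-mass $2/c$ and contains $2k$ points, so
\[
c\,\E_\P f_y^2\le4/\gamma^2\le\kappa,\qquad \sum_xf_y(x)^2\le4k/\gamma^2\le B^2/2.
\]
Lemma \ref{lem:interp} supplies the required decoder.

\paragraph{Step 3: the information in one pair.}
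Fix a block and all the parameters of the other blocks. For now, drop the conditioning on $D$ in the fixed block. Consider three independent Poisson processes with intensities $\nu_1\mu_1$, $\nu_2\mu_2$ and $(40m/c)\sum_i\pi_i\mu_i$. Points outside the block carry no information on $s$. Given $s$, the count vectors $(X_{r,\pm})_{r\le3}$ of the $k$ pairs are independent, with a common law $R_s$. We bound
\[
H^2=\sum\big(\sqrt{R_+}-\sqrt{R_-}\big)^2\le\sum\frac{(R_+-R_-)^2}{R_+}.
\]

By \eqref{eq:mix}, the six Poisson means are $\nu_r(1\pm\gamma\eta\theta_r^s)/(2k)$ on a non-heavy pair. On a heavy pair they are $\nu_r/(2\nu)$, and we call this law $R_{\mathrm h}$. Let $R_0$ be the product Poisson law with means $\nu_r/(2k)$. Then $R_s=(1-p)L_sR_0+pR_{\mathrm h}$, where
\[
L_s=\tfrac12(\Lambda_{\theta^s}+\Lambda_{-\theta^s}),\qquad \Lambda_\theta=\prod_r(1+\gamma\theta_r)^{X_{r,+}}(1-\gamma\theta_r)^{X_{r,-}}.
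\]
For $z\in(0,\infty)^3$ with $z_1=z_2$, write
\[
z^X=\prod_rz_r^{X_{r,+}+X_{r,-}},\qquad \langle\theta,\theta'\rangle_z=\frac{\gamma^2}k\sum_r\nu_rz_r\theta_r\theta_r',\qquad b_z=\sum_r\frac{\nu_r(z_r-1)}k.
\]
The Poisson generating function gives $\E_{R_0}[\Lambda_\theta\Lambda_{\theta'}z^X]=\exp(b_z+\langle\theta,\theta'\rangle_z)$. Since $z_1=z_2$, we have $\|\theta^+\|_z^2=\|\theta^-\|_z^2=:a$. By convexity of $\cosh$,
\begin{align*}
\E_{R_0}[(L_+-L_-)^2z^X]&=2e^{b_z}\big(\cosh a-\cosh\langle\theta^+,\theta^-\rangle_z\big)\\
&\le e^{b_z}\sinh(a)\,\|\theta^+-\theta^-\|_z^2.
\end{align*}
Put $\xi=\gamma^2\nu_1/k$, $d=\gamma^2\tau^2\nu_*/k$ and $\bar z=\max_rz_r$. For both definitions of $\theta^s$, we have $a\le3\bar z\xi$ and $\|\theta^+-\theta^-\|_z^2\le8\bar zd$. Hence
\begin{equation}\label{eq:pgf}
\E_{R_0}[(L_+-L_-)^2z^X]\le8\,e^{b_z}\,\bar z\,d\,\sinh(3\bar z\xi).
\end{equation}
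There are three cases.

\begin{enumerate}
\item \emph{$k\le\nu$ and $\xi>1$.} Here $p=0$, and revealing $\eta$ can only increase $H^2$. The quantity $H^2$ is subadditive over products, and between Poisson laws with means $x,x'$ it is at most $(x-x')^2/(x+x')$. All the means for sample $r$ are at least $\nu_r/(4k)$. Summing over the six counts gives $H^2\le8d$.

\item \emph{$k\le\nu$ and $\xi\le1$.} Again $p=0$. Take $z_r=1+2\gamma^2$, except that $z_3=1$ if $\nu_3>\nu_1$. Then $(1-\gamma^2(\theta_r^+)^2)^{-1/2}\le z_r$ for each $r$, so
$L_+\ge(\Lambda_{\theta^+}\Lambda_{-\theta^+})^{1/2}\ge1/z^X$. Also $b_z\le6\xi\le6$. Thus \eqref{eq:pgf} gives $H^2\le K\xi d$.

\item \emph{$k>\nu$.} Then $\xi\le1$. Take $z_r=\nu/k$ for all $r$, so that $b_z\le0$. We have $R_+\ge pR_{\mathrm h}\ge pe^{-1}R_0/z^X$. Thus \eqref{eq:pgf} gives
$H^2\le K(\nu/k)^2\xi d/p\le K(\nu/k)\xi d$.
\end{enumerate}

In every case,
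\[
kH^2\le K\gamma^2\tau^2\nu_*\min(1,\xi)\min(1,\nu/k).
\]
With a sufficiently small universal constant $c_0>0$, choose
\[
\tau^2=\min\Big\{\frac1{16},\ \frac{c_0}{\gamma^2\nu_*}\max(1,1/\xi)\max(1,k/\nu)\Big\}.
\]
The total variation distance between $R_+^{\otimes k}$ and $R_-^{\otimes k}$ is then at most $\sqrt{kH^2}\le0.1$. Furthermore $\tau^2/c\ge\psi_1^2/K$, because, up to universal constants,
\[
\frac{\max(1,k/\nu)}{\gamma^2}\asymp\kappa+\frac{cB^2}{n+m},\quad \max\Big(1,\frac1\xi\Big)\asymp1+\frac{cB^2}n,\quad \frac1{c\nu_*}\asymp\frac1n+\frac1m.
\]

\paragraph{Step 4: fixed sample sizes.}
Restoring the conditioning on $D$ changes each of the two laws by at most $0.01$ in total variation. Given the parameters, each process consists of a Poisson number of independent draws from its class distribution or from $\Q$. The mean of this number is at least $40$ times the required sample size, which is $n/c$ or $m$. It is therefore large enough except with probability $e^{-5}$.

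Order the points of each process at random and keep the required number. Under each sign, this reproduces the three actual samples up to total variation $3e^{-5}$. The source samples of the other classes are independent of these observations and of $s$. The laws of the whole data under $s=\pm1$ are thus within $0.1+0.02+6e^{-5}<0.2$ of each other. Every guess of $s$ is wrong with prior probability at least $0.4$.

\paragraph{Step 5: summing over blocks.}
We finish with Assouad's argument. Given an estimator $\hat a$, guess the sign of the block of classes $i,j$ by the sign of $\hat a_i-\hat a_j$. Since $s(\alpha_i^*-\alpha_j^*)\ge\tau/c$, a wrong guess contributes at least $\tau^2/(2c^2)$ to $\|\hat a-\alpha^*\|_2^2$.

The fraction of wrong guesses has mean at least $0.4$, so it is at least $0.1$ with probability at least $1/3$. As $\lfloor c/2\rfloor\ge c/3$, on this event
\[
\|\hat a-\alpha^*\|_2^2\ge\frac{\tau^2}{60c}\ge\frac{\psi_1^2}K.
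\]
The prior is supported on $\cM(\kappa,B)$, so some instance of this class has the claimed property.\qed

\subsection{Proof of Proposition \ref{prop:dfm}}

The point $\hat A\adfm$ is the projection of $\Phi(\hat\Q)$ onto the convex set $\hat A\Delta^c$, which contains $\hat A\alpha^*$. Since this projection is a contraction,
\[
\sqrt{\dmin}\,\|\adfm-\alpha^*\|_2\le\|\hat A(\adfm-\alpha^*)\|\le\|\Phi(\hat\Q)-\hat A\alpha^*\|.
\]
The last vector has mean zero. It is a sum of $m$ independent terms of norm at most $C/m$ and, for each $i$, of $n_i$ further independent terms of norm at most $C\alpha_i^*/n_i$. Apply Lemma \ref{lem:hoeff}.\qed

\subsection{Proof of Proposition \ref{prop:fixed}}

Take $2k+2$ points as in \eqref{A3} and arrange them in pairs $(a_j,b_j)$, $0\le j\le k$. Let $d_j=\Psi(a_j)-\Psi(b_j)$, numbered so that $\|d_0\|$ is the largest norm. By averaging over signs, we may swap points within pairs so that $\|\sum_{j\ge1}d_j\|\le\sqrt k\,\|d_0\|$. Define
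\[
\P_1(a_0)=\frac14+\frac1{2\sqrt k},\qquad \P_1(b_0)=\frac14-\frac1{2\sqrt k},\qquad \P_1(a_j)=\frac1{2k}\quad(j\ge1).
\]
Define $\P_2$ by exchanging $a$ and $b$, and take $\alpha^*=(1/2,1/2)$.

Let $g(a_j)=1$ and $g(b_j)=-1$ for $j\ge1$, and $g(a_0)=g(b_0)=0$. The functions $f_1=\frac12+g$ and $f_2=\frac12-g$ satisfy $\E_{\P_j}f_i=\mathbf 1\{i=j\}$. For a unit vector $y$ and $f_y=y_1f_1+y_2f_2$,
\[
\E_\P f_y^2=\tfrac14(y_1+y_2)^2+\tfrac12(y_1-y_2)^2\le1,\qquad \sum_xf_y(x)^2\le5(k+1).
\]
By Lemma \ref{lem:interp}, the instance belongs to $\cM(2,\sqrt{10(k+1)})$.

Put $d=\Psi(\P_1)-\Psi(\P_2)=d_0/\sqrt k+\sum_{j\ge1}d_j/(2k)$, and suppose that $d\ne0$. Then
\[
\langle d,d_0\rangle\ge\frac{\|d_0\|^2}{2\sqrt k},\qquad \|d\|\le\frac{3\|d_0\|}{2\sqrt k}.
\]
Hence $\varphi=\langle\Psi(\cdot),d\rangle/\|d\|^2$ satisfies $\varphi(a_0)-\varphi(b_0)\ge2\sqrt k/9$, and
\[
\operatorname{Var}_\Q\varphi\ge\Q(a_0)\Q(b_0)\big(\varphi(a_0)-\varphi(b_0)\big)^2\ge k/324.
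\]
Let $\hat d=\Psi(\hat\P_1)-\Psi(\hat\P_2)$. With probability tending to one, the positivity constraints of DFM are inactive and
\[
\hat\alpha_{\mathrm{DFM},1}-\tfrac12=\big\langle\Psi(\hat\Q)-\tfrac12\Psi(\hat\P_1)-\tfrac12\Psi(\hat\P_2),\,\hat d\big\rangle/\|\hat d\|^2.
\]
The three samples are independent and have finite support. The central limit theorem and Slutsky's lemma give a centred normal limit with variance at least $\operatorname{Var}_\Q\varphi$.\qed

\section{Properties of decoders}\label{app:dec}

A decoder satisfies $\E_{\P_i}F\Phi=e_i$, so $\sigma_F\ge1$ by Jensen's inequality. The bound $\sigma_F\le B_F$ follows from \eqref{A2}.

The pseudo-inverse $A^+$ is a decoder of smallest norm, and $B_{A^+}^2=C^2/\lambda_{\min}(A^*A)$. The centred eigenvalue appearing in \eqref{eq:old} is recovered by adding a constant feature.

\begin{lemma}
Let $\Delta>0$ be defined as $\dmin$, with $A$ in place of $\hat A$. The feature map $\bar\Phi=(\Phi,C)$, which is bounded by $\sqrt2\,C$, has a decoder with $B_F^2\le6C^2/\Delta$.
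\end{lemma}

\begin{proof}
Let $\bar A$ be the analogue of $A$ for $\bar\Phi$. Write $u=u_0+(s/c)\mathbf 1$ with $s=\sum_iu_i$. Then $\|\bar Au\|^2=\|Au\|^2+C^2s^2$, and
\[
\sqrt\Delta\,\|u_0\|_2\le\|Au\|+C|s|\le\sqrt2\,\|\bar Au\|.
\]
Since $\Delta\le2C^2\le cC^2$, we obtain $\|u\|_2^2=\|u_0\|_2^2+s^2/c\le3\|\bar Au\|^2/\Delta$. Take $F=\bar A^+$.\qed
\end{proof}

\begin{lemma}\label{lem:interp}
Let $x_1,\dots,x_k$ be points as in \eqref{A3}, and let $f_1,\dots,f_c$ be real functions on them. There is a linear map $F:\cF\to\R^c$ with $F\Phi(x_a)=(f_i(x_a))_{i\le c}$ for all $a$, and
\[
C^2\|F\|^2\le2\sup_{\|y\|_2=1}\sum_a\Big(\sum_iy_if_i(x_a)\Big)^2.
\]
\end{lemma}

\begin{proof}
Define $U:\R^k\to\cF$ by $Ue_a=\Phi(x_a)$. By \eqref{A3}, $U^+U=I$ and $\|U^+\|^2\le2/C^2$. Take $F=(f_i(x_a))_{i,a}\,U^+$.\qed
\end{proof}

\end{document}
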